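# The Dimension of Consistent Causal Effect Estimators in LiNGAM Models with Latent Confounders

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many parameters must be fitted to estimate one causal effect consistently in a linear non-Gaussian acyclic model (LiNGAM) with latent variables, when the graph is known and the noise distributions are not. We consider estimators given by a nondegenerate root of finitely many estimating equations of polynomial growth, such as minimizers of contrast functions. For the underspecified instrument graph with $l$ confounders per treatment, the least dimension is $(1+o(1))\,l^2/8$, although the graph has only $4l+4$ edges. For a fixed number $n\ge3$ of observed variables with $l$ common confounders, it is $\Theta(l^{n/(n-1)})$. A single proxy thus requires $\Theta(l^{3/2})$ parameters. In any graph on $p$ nodes, $(1+o(1))\,p^2/8$ parameters suffice. Consequently, no contrast in this class makes the graphical RICA algorithm consistent on these graphs for large $l$, even on a small open set of models.

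## 1 Introduction

When experiments are unavailable, the effect of an intervention must be inferred from observational data and structural assumptions. One first shows that the observed distribution determines the effect, and then constructs an estimator that converges to it.

In LiNGAM (Shimizu et al., 2006), the second step is easy if the graph is known and all variables are observed. Least squares fits one coefficient per edge and one intercept per node, and needs no model for the noise. With latent confounders, the observed vector follows an overcomplete independent component analysis (ICA) model (Hoyer et al., 2008), and regression no longer applies.

Tramontano et al. (2024a) studied generic identifiability in this setting. They showed that a single proxy, or a single instrument for several treatments, can identify an effect under any number of confounders. For estimation, they adapted reconstruction ICA (RICA; Le et al., 2011), using the graph to lower the dimension of the optimization problem from $p^2$ to the number of edges $|E|$. They left the consistency of this *graphical RICA* open and suggested the same reduction for other overcomplete ICA algorithms.

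In this paper, we determine how far the dimension can be lowered without losing consistency. Order $p^2$ is always enough, and it is necessary for a graph with fewer than $2p$ edges.

### 1.1 Contribution

- We prove superlinear lower bounds on the dimension of consistent estimators, for the instrument and proxy examples of Tramontano et al. (2024a) with many confounders (Section 3.1). The bounds hold at almost all edge weights, and only the effect of interest has to be estimated correctly.
- We construct estimators that attain these bounds. For the instrument graph, the leading constants agree (Section 3.2).
- We derive consequences for graphical RICA, for likelihood methods with parametric noise, and for moment formulas (Section 3.3).

## 2 Problem Definition

### 2.1 Notation

Let $\mathcal G=(\mathcal V,E)$ be a directed acyclic graph on $p$ nodes, with observed nodes $\mathcal O$ and latent nodes $\mathcal L$, and let $p_o=|\mathcal O|$. We write $\mathrm{an}(j)$ and $\mathrm{de}(j)$ for the proper ancestors and descendants of $j$, and $[k]=\{1,\dots,k\}$. The derivative in direction $\mathbf b$ is $\partial_{\mathbf b}$, and $\Delta_{\mathbf x}g=g(\cdot+\mathbf x)-g$. A *form* is a homogeneous polynomial.

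### 2.2 Model

All graphs are canonical: each latent node has no parents and at least two children. Let $\mathbf A$ be the matrix of edge weights, regarded as a point of $\mathbb R^{|E|}$. The observed vector is

$$\mathbf X=\mathbf B\mathbf N=\sum_{v\in\mathcal V}\mathbf b_vN_v,\qquad \mathbf B=\mathbf B(\mathbf A)=[(\mathbf I-\mathbf A)^{-1}]_{\mathcal O,\mathcal V}.$$

The noises $N_v$ are independent and non-Gaussian, with densities and finite moments of all orders. The target is the total effect $\beta(\mathbf A)=[\mathbf B]_{i,j}$ of $j\in\mathcal O$ on $i\in\mathrm{de}(j)$.

A *model* is a pair $(\mathbf A,\mathbf N)$. Models converge if their edge weights converge and their noise densities converge in $L^1((1+|z|)^c\,dz)$ for every $c>0$.

We call $\mathbf N$ *smooth* if each $N_v$ is the sum of a nondegenerate Gaussian and an independent variable, and its characteristic function has no real zero.

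**Lemma 2.1.** *Smooth noise vectors are dense. For every $r$, their cumulants of orders $1,\dots,r$ fill a set with nonempty interior in $\mathbb R^{pr}$.*

### 2.3 Consistency

An *estimator of dimension $q$* is a map $\psi:\mathbb R^{p_o}\times\Omega\to\mathbb R^q$, with $\Omega\subseteq\mathbb R^q$ open, such that each $\psi(\cdot\,;\theta)$ is Borel measurable and bounded in norm by a polynomial. One sets the sample average of $\psi(\mathbf X;\theta)$ to zero and reports $\theta_1$. The other coordinates are auxiliary and need not estimate anything meaningful.

When an average contrast is minimized, $\psi$ is its gradient. Preliminary estimates, such as the mean and covariance used for whitening, are included by stacking their equations.

**Definition 2.2.** The estimator $\psi$ is *locally consistent* at $(\mathbf A,\mathbf N)$ if some $\theta^\circ\in\Omega$ satisfies the following conditions.

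- **(C1)** The function $\Psi(\mathbf C,\mathbf x,\theta)=\mathbb E\,\psi(\mathbf C\mathbf N+\mathbf x;\theta)$ is $C^\infty$ near $(\mathbf B,\mathbf 0,\theta^\circ)$. At this point, $\Psi=\mathbf 0$ and $\partial_\theta\Psi$ is invertible.
- **(C2)** For each neighborhood $U$ of $\theta^\circ$, every model $(\tilde{\mathbf A},\tilde{\mathbf N})$ close enough to $(\mathbf A,\mathbf N)$ admits $\theta\in U$ with
$$\mathbb E\,\psi(\mathbf B(\tilde{\mathbf A})\tilde{\mathbf N};\theta)=\mathbf 0,\qquad\theta_1=\beta(\tilde{\mathbf A}).$$

We write $q_{\mathcal G}(\mathbf A)$ for the least dimension of an estimator that is locally consistent at $(\mathbf A,\mathbf N)$ for at least one smooth $\mathbf N$.

Condition (C1) is a nondegeneracy condition of the kind usual in M-estimation. It concerns expectations, so it allows nonsmooth contrasts such as the $\ell_1$ loss. Condition (C2) is Fisher consistency of the root near $\theta^\circ$. Other roots are ignored, so our lower bounds apply even under ideal initialization.

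## 3 Main Results on the Dimension of Estimators

Section 3.1 states the lower bounds, Section 3.2 the matching upper bounds, and Section 3.3 some consequences. The proofs are given in Appendices A and B.

### 3.1 Lower Bounds

The *instrument graph* $\mathcal G_{IV}^l$ has observed nodes $I,T_1,T_2,Y$ and edges $I\to T_m\to Y$ for $m=1,2$. For each $m$, it has $l$ latent nodes with children $T_m$ and $Y$. Thus $p=2l+4$ and $|E|=4l+4$. The effect of $T_1$ on $Y$ is generically identifiable (Tramontano et al., 2024a, §3.3).

**Theorem 3.1 (Underspecified instrument).** *Let $\mathcal G=\mathcal G^l_{IV}$ with $l\ge2$, and let $\beta$ be the effect of $T_1$ on $Y$. For almost every $\mathbf A$,*

$$q_{\mathcal G}(\mathbf A)\ \ge\ 1+\tfrac12\lfloor l^2/4\rfloor .$$

We call a graph *fully confounded* if every latent node is a parent of every observed node. The edges among the observed nodes are arbitrary.

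**Theorem 3.2 (Full confounding).** *For each $n\ge3$, there is $c_n>0$ with the following property. Let $\mathcal G$ be fully confounded, with $n$ observed and $l$ latent nodes, and let $\beta$ be the effect of any observed node on any of its descendants. For almost every $\mathbf A$,*

$$q_{\mathcal G}(\mathbf A)\ \ge\ c_n\,l^{\,n/(n-1)}.$$

Both proofs study the influence function of the estimator, averaged over shifted copies of $\mathbf X$. Consistency forces this average to be a nonzero analytic function that vanishes on every line $\mathbb R\mathbf b_v$. Its mixed derivatives along these lines form tensors of rank $O(q)$, because perturbations of the noise interact only through the auxiliary parameters. We then show that, for generic lines, every such function has a derivative tensor of large rank.

**Remark 3.3.** The exceptional null sets depend on neither the estimator nor the noise. By Lemma 2.1, an estimator below the bound cannot be locally consistent throughout any nonempty open set of models.

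The proofs also locate the bias. Suppose such an estimator satisfies (C1) at a nonexceptional $\mathbf A$ and a smooth $\mathbf N$. Then its population root has $\theta_1\ne\beta$ either after an arbitrarily small change of $\mathbf A$, or after adding small, rare Bernoulli variables to the noises.

### 3.2 Matching Estimators

**Theorem 3.4 (Any graph).** *Let $s=|\mathrm{an}(j)|+1\le p$. For almost every $\mathbf A$,*

$$q_{\mathcal G}(\mathbf A)\le s^2/8+O(s^{3/2}),$$

*where the implied constant is absolute.*

**Theorem 3.5 (Full confounding).** *In the setting of Theorem 3.2, with $l\ge1$, we have $q_{\mathcal G}(\mathbf A)\le C_n\,l^{\,n/(n-1)}$ for almost every $\mathbf A$, where $C_n$ depends only on $n$.*

In each theorem, a single polynomial estimator works for almost every $\mathbf A$ and all noises with generic cumulants. Since $s=l+2$ in the instrument graph, we obtain the following.

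**Corollary 3.6.** *For almost every $\mathbf A$, the instrument graph has $q_{\mathcal G}(\mathbf A)=l^2/8+O(l^{3/2})$. For fixed $n\ge3$, fully confounded graphs have $q_{\mathcal G}(\mathbf A)=\Theta(l^{n/(n-1)})$.*

The same orders of growth are attained by minimizing a contrast (Remark B.5).

### 3.3 Examples

1. **Graphical RICA.** On $\mathcal G^l_{IV}$, this method fits at most $4l+4$ edge weights. Centering and whitening add $14$ parameters. For $l\ge36$, the total is below the bound of Theorem 3.1. Hence no contrast whose gradient has polynomial growth gives a locally consistent estimate of the effect, even if all other edge weights may be wrong. For large $l$, the same holds for unconstrained RICA, whose mixing matrix has $8l+16$ entries.

2. **Parametric noise models.** One can maximize a likelihood in which each noise is a mixture of $K$ Gaussians (Olshausen & Millman, 1999; Hoyer et al., 2008). This uses at most $|E|+3Kp$ parameters. On $\mathcal G^l_{IV}$, local consistency therefore requires $K$ to grow at least linearly in $l$. This is so even when the true noises are arbitrarily close to mixtures of two Gaussians.

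3. **Proxy variables.** The graph with one proxy, a treatment, an outcome, and $l$ common confounders is fully confounded with $n=3$. It has at most $3l+3$ edges, while consistent estimation takes $\Theta(l^{3/2})$ parameters. With $k$ proxies, the exponent is $1+1/(k+1)$. No fixed number of proxies makes the dimension linear in $l$.

4. **Moment formulas.** A smooth formula for $\beta$ in $d$ moments gives an estimator of dimension $d+1$. On $\mathcal G^l_{IV}$, any such formula that is valid on a nonempty open set of models must involve at least $\frac12\lfloor l^2/4\rfloor$ moments, whatever their orders.

## 4 Related Work

In complete ICA, estimating functions remain unbiased when the source distributions are misspecified (Amari & Cardoso, 1997); see also Samworth & Yuan (2012). Overcomplete ICA is identifiable, but its sources cannot be separated (Eriksson & Koivunen, 2004). Tramontano et al. (2024a, §5.3) cite this as the obstacle to consistency guarantees. Non-separability does not by itself exclude a consistent contrast, as Remark B.5 shows.

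Consistent estimators are known from higher-order cumulants. Kivva et al. (2023) treat one confounder with a proxy. Schkoda et al. (2024) recover the candidate effects between two variables with $l$ confounders from cumulants of order $l+O(\sqrt l)$. Tramontano et al. (2025) use this result for the proxy and instrument graphs. They also show that order three is insufficient for a proxy graph with one confounder. Theorem 3.4 builds on the cumulant relations of Schkoda et al. The main new results here are the lower bounds, which are not restricted to cumulant methods. Xiao et al. (2026) study a different obstacle, the statistical difficulty of estimating a rotation in equally spaced overcomplete ICA.

The least dimension of an M-estimator for a functional is known as its elicitation complexity (Lambert et al., 2008; Frongillo & Kash, 2021), and $q_{\mathcal G}$ is a local variant. That theory mostly concerns convex families of distributions. Our model is not convex, and an estimator may behave arbitrarily outside it. Amari & Kawanabe (1997) study the existence of estimating functions that are free of nuisance parameters. We know of no earlier superlinear dimension bound for LiNGAM or overcomplete ICA.

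Our algebraic tools are classical. Measuring a form by the codimension of its singular locus goes back to Birch (1962). Kopparty et al. (2020) use a similar invariant to compare decompositions of a tensor with its diagonal restrictions. Obtaining monomial ideals from colliding grids of points is due to Hartshorne (1966).

## 5 Conclusions

We determined the dimension that locally consistent estimation requires in instrument and proxy graphs with many confounders. It grows faster than the number of edges, so an estimator must fit many more auxiliary parameters than causal coefficients. We end with three questions that our results leave open.

***Other estimators.*** We do not cover degenerate roots, estimating functions of superpolynomial growth, or objectives that couple several observations, such as the dependence measures used by Tramontano et al. (2024b). Does a similar bound hold for the last class?

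***Constants.*** Our constants for $n\ge3$ are crude. What is the leading constant for a single proxy?

***General graphs.*** Is there a graphical formula for the order of $q_{\mathcal G}$?

## A Tools from Non-Linear Algebra

We use three standard facts over $\mathbb C$ (Shafarevich, 2013, Ch. 1):

- A nonempty intersection of two irreducible varieties in an affine space has codimension at most the sum of their codimensions.
- Projection along a projective factor preserves Zariski closed sets.
- The fiber dimension of such a projection is upper semicontinuous.

**Definition A.1.** For a complex form $F$ of degree at least two, let $\rho(F)=\frac12\operatorname{codim}\{y:\nabla F(y)=0\}$.

**Lemma A.2.**

1. *If $F=\sum_{a=1}^sU_aV_a$ for forms $U_a,V_a$ of positive degree, then $\rho(F)\le s$.*
2. *For every linear map $L$, we have $\rho(F\circ L)\le\rho(F)$.*
3. *Among forms of given degree and number of variables, the sets $\{\rho\le R\}$ and $\{\rho<R\}$ are Zariski closed. In particular, they are closed under limits.*
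4. *For $k\ge2$, the form $\sum_{u=1}^s y^{(1)}_u\cdots y^{(k)}_u$ has $\rho=s$.*

*Proof.* (1) The gradient vanishes on $\{U_a=V_a=0\text{ for all }a\}$. This set contains the origin and has codimension at most $2s$.

(2) Let $Z$ be a component of $\{\nabla F=0\}$ of largest dimension. It is a cone, so it contains the origin. The gradient of $F\circ L$ vanishes on $L^{-1}(Z)$. Intersecting $Z$ with the image of $L$ shows that $\operatorname{codim}L^{-1}(Z)\le\operatorname{codim}Z$.

(3) Apply semicontinuity to $\{(F,[y]):\nabla F(y)=0\}$, and note that $2\rho$ is an integer.

(4) The gradient vanishes exactly when, for each $u$, at least two of $y_u^{(1)},\dots,y_u^{(k)}$ vanish. This set has codimension $2s$. ∎

For the rest of this appendix, assume $l\ge2$ if $n=2$, and $l\ge(2n)^n$ if $n\ge3$. Set

$$R_2(l)=\lfloor l^2/4\rfloor,\qquad R_n(l)=(2n)^{-n}\big(l/(2n)^n\big)^{n/(n-1)}\quad(n\ge3).$$

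Given sets $D_i\subseteq\{d\in\mathbb Z_{\ge0}^n:d_i=0\}$ for $i\in[n]$, call an exponent $\eta\in\mathbb Z_{\geq0}^n$ *covered* if, for some $i$, replacing $\eta_i$ by zero gives an element of $D_i$. We use the same word for the monomial $t^\eta$. The coefficient of $t^\alpha$ in $P$ is written $[t^\alpha]P$.

**Lemma A.3.** *There are downward closed sets $D_1,\dots,D_n$ with $\sum_i|D_i|\le l$ and the following property. For every uncovered $\alpha$, there are $k\in\{2,\dots,n\}$, a set $U$ with $|U|\ge R_n(l)$, and polynomials $P_{i,u}$ for $i\in[k]$, $u\in U$, such that*

$$[t^\alpha]\,P_{1,u_1}\cdots P_{k,u_k}=\mathbf 1\{u_1=\dots=u_k\}.\tag{1}$$

*All monomials of the $P_{i,u}$ are covered and divide $t^\alpha$.*

*Proof.* **The case $n=2$.** Put $l_1=\lfloor l/2\rfloor$ and $l_2=\lceil l/2\rceil$. Let $D_1=\{(0,b):b<l_2\}$ and $D_2=\{(a,0):a<l_1\}$. An uncovered $\alpha$ has $\alpha_1\ge l_1$ and $\alpha_2\ge l_2$. For $0\le a<l_1$ and $0\le b<l_2$, take

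$$P_{1,(a,b)}=t_1^{\alpha_1-a}t_2^{b},\qquad P_{2,(a,b)}=t_1^{a}t_2^{\alpha_2-b}.$$

These monomials are covered and satisfy (1), and $l_1l_2=R_2(l)$.

**The sets for $n\ge3$.** Put $M=(l/(2n)^n)^{n/(n-1)}\ge1$ and

$$D_i=\Big\{d:\ d_i=0,\ \ \max_c(d_c+1)\cdot\prod_c(d_c+1)\le M\Big\}.$$

To bound $|D_i|$, write $z_c=d_c+1$ for $c\ne i$. At most $M^{1-1/n}$ elements have all $z_c\le M^{1/n}$.

Suppose instead that the maximum is $\tau>M^{1/n}$ and is attained at a specified coordinate. The other $n-2$ entries are at most $\tau$ and have product at most $M/\tau^2$. With $\gamma=1-1/(2n)$, the number of choices is at most

$$\Big(\frac M{\tau^2}\Big)^\gamma\Big(\sum_{z=1}^\tau z^{-\gamma}\Big)^{n-2}\le(2n)^{n-2}M^\gamma\tau^{-3/2}.$$

Since $\sum_{\tau>x}\tau^{-3/2}\le3x^{-1/2}$ for $x\ge1$, we obtain

$$\sum_i|D_i|\le n\big(1+3(n-1)(2n)^{n-2}\big)M^{1-1/n}\le(2n)^nM^{1-1/n}=l.$$

**A box of covered exponents.** Let $\alpha$ be uncovered. By symmetry, assume $\alpha_1\ge\dots\ge\alpha_n$. Define the nondecreasing function $V(s)=\prod_c\min(\alpha_c+1,s)$. We have $V(1)\le M$. We also have $V(\alpha_2+1)>M$, because $(0,\alpha_2,\dots,\alpha_n)\notin D_1$.

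Let $s$ be the largest integer with $V(s)\le M$. Then $1\le s\le\alpha_2$, and $V(s)\ge2^{-n}V(s+1)>2^{-n}M$. Put $s_c=\min(\alpha_c+1,s)$. The coordinates with $s_c=s$ are $1,\dots,k$ for some $k\ge2$. For $i\le k$, we have $s\prod_{c\ne i}s_c=V(s)\le M$. Hence

$$\eta\text{ is covered if, for some }i\le k,\ \ \eta_c<s_c\text{ for all }c\ne i.\tag{2}$$

**The polynomials.** Put $m_c=\lceil s_c/n\rceil$ and $U=\prod_c[m_c]$. Then $|U|\ge V(s)/n^n>R_n(l)$.

For $a\in[m_c]$, let $L_{c,a}(t_c)$ be the Lagrange polynomial of degree $m_c-1$ that equals one at $a$ and zero elsewhere on $[m_c]$. Let $E_{c,a}(t_c)=\sum_{e=0}^{\alpha_c}a^et_c^{\alpha_c-e}$. Then

$$[t_c^{\alpha_c}]\,E_{c,a}Q=Q(a)\qquad\text{whenever }\deg Q\le\alpha_c.\tag{3}$$

Set $o(c)=c$ for $c\le k$ and $o(c)=1$ for $c>k$. For $u=(u(1),\dots,u(n))\in U$, define

$$P_{i,u}=\prod_{c:\,o(c)=i}E_{c,u(c)}\prod_{c:\,o(c)\ne i}L_{c,u(c)}.$$

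All monomials of $P_{i,u}$ divide $t^\alpha$. For $c\ne i$, its degree in $t_c$ is less than $s_c$, since $m_c\le s_c$, and since $\alpha_c=s_c-1$ when $c>k$. Its monomials are therefore covered by (2).

In coordinate $c$, the product in (1) has one factor $E$ and $k-1$ Lagrange factors. The latter have total degree at most $n(m_c-1)\le s_c-1\le\alpha_c$. By (3), the left side of (1) equals

$$\prod_c\prod_{i\ne o(c)}L_{c,u_i(c)}\big(u_{o(c)}(c)\big)=\mathbf 1\{u_1=\dots=u_k\}.\qquad∎$$

For an analytic function $g$ and vectors $\mathbf b=(\mathbf b_1,\dots,\mathbf b_l)$, define the multilinear form

$$T^r_k(g;\mathbf b)=\sum y^{(1)}_{v_1,a_1}\cdots y^{(k)}_{v_k,a_k}\,\big(\partial_{\mathbf b_{v_1}}^{a_1}\cdots\partial_{\mathbf b_{v_k}}^{a_k}g\big)(\mathbf 0),$$

where the sum runs over $v_1,\dots,v_k\in[l]$ and $0\le a_1,\dots,a_k\le r$. This is the map $(P_1,\dots,P_k)\mapsto(P_1\cdots P_k)(\partial)g(\mathbf 0)$, evaluated on linear combinations of the powers $(\mathbf b_v\cdot t)^a$.

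**Lemma A.4.** *For almost every $\mathbf b\in\mathbb R^{n\times l}$, every nonzero form $h$ of any degree $r\ge1$ that vanishes at $\mathbf b_1,\dots,\mathbf b_l$ satisfies*

$$\max_{2\le k\le n}\rho\big(T_k^r(h;\mathbf b)\big)\ge R_n(l).$$

*Proof.* Fix $r$. Let $Z_r$ be the set of $\mathbf b\in\mathbb C^{n\times l}$ for which some nonzero complex form of degree $r$ vanishes at all $\mathbf b_v$ and violates the inequality. The coefficients of $T^r_k(h;\mathbf b)$ are linear in $h$ and polynomial in $\mathbf b$. By Lemma A.2(3), the violating pairs $(\mathbf b,[h])$ form a Zariski closed set, so $Z_r$ is Zariski closed.

It suffices to show that $Z_r\ne\mathbb C^{n\times l}$. Its real points then form a null set, and we take the union over $r$. Suppose, to the contrary, that $Z_r=\mathbb C^{n\times l}$.

**Colliding the points.** Take the sets $D_i$ of Lemma A.3, and let $\mathbf e_i$ be the unit vectors. Let $\mathbf b^\epsilon$ consist of the points $\mathbf e_i+\epsilon d$ for $i\in[n]$ and $d\in D_i$, padded with zero vectors. Choose a violating form $h_\epsilon$ of norm one. Along a sequence $\epsilon\to0$, we have $h_\epsilon\to h_0\ne0$.

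Let $\eta=\eta_i\mathbf e_i+d$ with $d\in D_i$ and $a:=|\eta|\le r$. Take the mixed forward difference of order $d$ and step $\epsilon$, at $\mathbf x=\mathbf 0$, of the map $\mathbf x\mapsto((\mathbf e_i+\mathbf x)\cdot t)^a$. After division by $\epsilon^{|d|}$, it converges to $(a!/\eta_i!)\,t^\eta$. Since $D_i$ is downward closed, this difference uses only points of $\mathbf b^\epsilon$. Thus each covered monomial of degree $a\le r$ is a limit of linear combinations of the powers $(\mathbf b^\epsilon_v\cdot t)^a$. This has two consequences.

First, $\partial^r_{\mathbf b_v^\epsilon}h_\epsilon=r!\,h_\epsilon(\mathbf b_v^\epsilon)=0$. Hence all exponents occurring in $h_0$ are uncovered.

Second, let $S_k(h)$ denote the form $(P_1,\dots,P_k)\mapsto(P_1\cdots P_k)(\partial)h(\mathbf 0)$ on the span of the covered monomials of degree at most $r$. Then $S_k(h_0)$ is a limit of linear substitutions in $T^r_k(h_\epsilon;\mathbf b^\epsilon)$. Lemma A.2 gives $\rho(S_k(h_0))<R_n(l)$ for $2\le k\le n$.

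**Reducing to a monomial.** Choose $\omega\in\mathbb R^n$ such that $\eta\mapsto\omega\cdot\eta$ has a unique minimizer $\alpha$ among the exponents of $h_0$. As $\lambda\downarrow0$,

$$\lambda^{-\omega\cdot\alpha}\,h_0(\lambda^{\omega_1}x_1,\dots,\lambda^{\omega_n}x_n)$$

converges to a nonzero multiple of $x^\alpha$. This operation changes $S_k$ only by a scalar and a rescaling of its variables. Therefore $\rho(S_k(x^\alpha))<R_n(l)$ for $2\le k\le n$.

Finally, $S_k(x^\alpha)(P_1,\dots,P_k)=\alpha!\,[t^\alpha]P_1\cdots P_k$, and $\alpha$ is uncovered. Substitute $P_i=\sum_uy_u^{(i)}P_{i,u}$, with $k$ and $P_{i,u}$ from Lemma A.3. By (1) and Lemma A.2(2) and (4), we get $\rho(S_k(x^\alpha))\ge|U|\ge R_n(l)$, a contradiction. ∎

## B Proofs and Lemmas

### B.1 Proofs of Section 2.2

*Proof of Lemma 2.1.* Let $\nu$ be a noise law with characteristic function $\varphi$. For $c\in(0,1)$, the law

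$$\big((1-\epsilon)\nu+\epsilon\delta_c\big)*\mathcal N(0,\sigma^2)$$

tends to $\nu$ as $\epsilon,\sigma\downarrow0$, uniformly in $c$. It is eventually non-Gaussian, because the Gaussian laws form a closed set.

Its characteristic function vanishes at $t$ only if $t\ne0$, $\epsilon/(1-\epsilon)=|\varphi(t)|>0$, and $ct\equiv\arg(-\varphi(t))$ modulo $2\pi$. The pairs $(\epsilon,c)$ for which such a $t$ exists lie on countably many $C^1$ curves. They form a null set and can be avoided. This proves density.

For the second claim, take $N_v=Z+\sum_{m=1}^rmP_m$, with independent summands, $Z$ standard Gaussian, and $P_m$ Poisson with mean $\lambda_m>0$. This noise is smooth, and its cumulant of order $a$ is $\mathbf 1\{a=2\}+\sum_m\lambda_mm^a$. The matrix $(m^a)_{a,m\in[r]}$ is invertible, so these cumulant vectors fill an open set. ∎

### B.2 Proofs of Section 3.1

Let $\psi$ have dimension $q$ and be locally consistent at $(\mathbf A,\mathbf N)$, where $\mathbf N$ is smooth. After multiplying $\psi$ by a constant invertible matrix, we may assume $\partial_\theta\Psi(\mathbf B,\mathbf 0,\theta^\circ)=\mathbf I$. Define

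$$f=\psi_1(\cdot\,;\theta^\circ),\qquad g(\mathbf x)=\mathbb Ef(\mathbf X+\mathbf x),\qquad G(\mathbf C)=\mathbb Ef(\mathbf C\mathbf N).$$

Since $\mathbf B$ has full row rank, $\mathbf X$ is the sum of a nondegenerate Gaussian vector and an independent vector with all moments. Thus $g$ is the convolution of a Gaussian density with a function of polynomial growth. In particular, $g$ is real analytic. Also $g(\mathbf 0)=0$ by (C1).

**Lemma B.1.** *The derivative of $\tilde{\mathbf A}\mapsto G(\mathbf B(\tilde{\mathbf A}))$ at $\mathbf A$ equals $-D\beta(\mathbf A)$.*

*Proof.* By the implicit function theorem, the equation $\Psi(\mathbf B(\tilde{\mathbf A}),\mathbf 0,\theta)=\mathbf 0$ has a locally unique root $\theta(\tilde{\mathbf A})$, which is smooth in $\tilde{\mathbf A}$. By (C2), $\theta_1(\tilde{\mathbf A})=\beta(\tilde{\mathbf A})$ near $\mathbf A$. Differentiate the first equation and use $\partial_\theta\Psi=\mathbf I$. ∎

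**Lemma B.2.** *The function $g$ vanishes on every line $\mathbb R\mathbf b_v$. For any list $\mathbf b$ of columns of $\mathbf B$ and any $r\ge1$,*

$$\rho\big(T_2^r(g;\mathbf b)\big)\le2(q-1),\qquad\rho\big(T_k^r(g;\mathbf b)\big)\le2^kq\quad(k\ge2).$$

*Proof.* Fix $k$ and $r$. Let $m=(v,a)$ range over the listed columns $v$ and over $0\le a\le r$, and put $\mathbf x_m=\epsilon a\mathbf b_v$. For $u\in[k]$, let $\xi_{u,m}$ be Bernoulli variables with means $w_{u,m}$, independent of each other and of $\mathbf N$. The vector

$$\mathbf X^w=\mathbf X+\sum_{u,m}\xi_{u,m}\mathbf x_m$$

comes from the same $\mathbf A$, with $N_v$ replaced by $N_v+\sum_{u,a}\epsilon a\,\xi_{u,(v,a)}$. For small $w\ge0$ this is a model, and it tends to $(\mathbf A,\mathbf N)$ as $w\to0$.

The function $\Phi(w,\theta)=\mathbb E\psi(\mathbf X^w;\theta)$ is a finite combination of functions $\Psi(\mathbf B,\mathbf x,\theta)$ with $\mathbf x=O(\epsilon)$, whose coefficients are polynomials in $w$. For small fixed $\epsilon$, it therefore extends smoothly to a full neighborhood of $(0,\theta^\circ)$. Moreover,

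$$\Phi_1(w,\theta^\circ)=\Big[\prod_{u,m}(1+w_{u,m}\Delta_{\mathbf x_m})\,g\Big](\mathbf 0).\tag{4}$$

Let $\theta^\circ+\delta(w)$ be the root of $\Phi(w,\cdot)$ given by the implicit function theorem. Put

$$H_c(w)=\int_0^1\partial_{\theta_c}\Phi_1\big(w,\theta^\circ+\tau\delta(w)\big)\,d\tau,\qquad c\in[q].$$

Then $\Phi_1(w,\theta^\circ)+\sum_c\delta_c(w)H_c(w)=0$. By (C2) and local uniqueness of the root, $\delta_1(w)=0$ for small $w\ge0$. For such $w$,

$$\Phi_1(w,\theta^\circ)=-\sum_{c=2}^q\delta_c(w)H_c(w).\tag{5}$$

Here $\delta_c(0)=0$, and $H_c(0)=0$ for $c\ge2$ because $\partial_\theta\Psi=\mathbf I$. Both sides of (5) are smooth and agree on an orthant, so all their derivatives agree at $w=0$.

Comparing first derivatives in (4) and (5) gives $g(\mathbf x_m)=g(\mathbf 0)=0$. This holds for all small $\epsilon$, so analyticity yields the first claim.

Next, apply $\partial_{w_{1,m_1}}\cdots\partial_{w_{k,m_k}}$ at zero. Writing $\partial_J=\prod_{u\in J}\partial_{w_{u,m_u}}$, we obtain

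$$\big(\Delta_{\mathbf x_{m_1}}\cdots\Delta_{\mathbf x_{m_k}}g\big)(\mathbf 0)=-\sum_{c=2}^q\ \sum_{\emptyset\ne J\subsetneq[k]}\partial_J\delta_c(0)\;\partial_{[k]\setminus J}H_c(0).\tag{6}$$

Consider the form

$$F_\epsilon=\sum_{m_1,\dots,m_k}y^{(1)}_{m_1}\cdots y^{(k)}_{m_k}\;g(\mathbf x_{m_1}+\dots+\mathbf x_{m_k}).$$

Expand each coefficient as $\sum_{K\subseteq[k]}\big(\prod_{u\in K}\Delta_{\mathbf x_{m_u}}g\big)(\mathbf 0)$. By (6), the contribution of $K=[k]$ is a sum of $(2^k-2)(q-1)$ products of forms of positive degree.

The contribution of any other $K$ is divisible by $\sum_my_m^{(u)}$ for each $u\notin K$. These contributions can be grouped into $k$ further products. When $k=2$, they vanish by the first claim. Lemma A.2(1) now gives $\rho(F_\epsilon)\le2(q-1)$ for $k=2$, and $\rho(F_\epsilon)\le2^kq$ in general.

The operator $\epsilon^{-a}\Delta_{\epsilon\mathbf b_v}^a$ is a linear combination of translations by the points $\mathbf x_m$, and it tends to $\partial^a_{\mathbf b_v}$. Hence $T^r_k(g;\mathbf b)$ is a limit of linear substitutions in $F_\epsilon$. Lemma A.2(2) and (3) finish the proof. ∎

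**Lemma B.3.** *Let $S\subseteq\mathcal V$ and $\Pi=\operatorname{span}\{\mathbf b_v:v\in S\}$. Let $\mathbf M$ be a $p_o\times p$ matrix whose columns lie in $\Pi$ for $v\in S$ and vanish for $v\notin S$. If $g$ vanishes on $\Pi$, then $DG(\mathbf B)[\mathbf M]=0$.*

*Proof.* Write $\mathbf X=\mathbf X_S+\mathbf X'$ with $\mathbf X_S=\sum_{v\in S}\mathbf b_vN_v$. For $\mathbf y\in\Pi$, put $f_S(\mathbf y)=\mathbb Ef(\mathbf y+\mathbf X')$. This function has polynomial growth, and $\mathbb Ef_S(\mathbf X_S+\mathbf y)=g(\mathbf y)=0$ on $\Pi$.

The density of $\mathbf X_S$ on $\Pi$ is a Schwartz function, being a Gaussian density convolved with a law that has all moments. Its Fourier transform has no zeros, because $\mathbf N$ is smooth. Taking Fourier transforms of tempered distributions, we find that $\widehat{f_S}$ is annihilated by a smooth function without zeros. Hence $f_S=0$ almost everywhere on $\Pi$.

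For small $\tau$, the columns of $\mathbf B+\tau\mathbf M$ indexed by $S$ still span $\Pi$. The corresponding sum of noises has a density on $\Pi$, and $\mathbf X'$ is unchanged. Therefore $G(\mathbf B+\tau\mathbf M)=0$. ∎

**Lemma B.4.** *Let $\Pi$ be a subspace of dimension $n$ that contains $l$ columns $\mathbf b$ of $\mathbf B$. Suppose that their coordinates in some basis of $\Pi$ satisfy the conclusion of Lemma A.4, and that $g$ does not vanish identically on $\Pi$. Then $2(q-1)\ge R_2(l)$ if $n=2$, and $2^nq\ge R_n(l)$ if $n\ge3$.*

*Proof.* By analyticity, $g|_\Pi$ has a lowest nonzero homogeneous Taylor term $h$, of some degree $r\ge1$. Since $g$ vanishes on the lines $\mathbb R\mathbf b_v$, the form $h$ vanishes at the $l$ columns.

Let $g_\lambda(\mathbf x)=\lambda^{-r}g(\lambda\mathbf x)$ on $\Pi$. The form $T_k^r(g_\lambda;\mathbf b)$ differs from $T^r_k(g;\mathbf b)$ by a scalar and a rescaling of variables. It tends to $T^r_k(h;\mathbf b)$ as $\lambda\to0$. By Lemma A.2, the bounds of Lemma B.2 therefore hold for $h$. Comparing them with Lemma A.4 gives the claim. ∎

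*Proof of Theorem 3.1.* Let $a_m$ and $\beta_m$ be the weights of $I\to T_m$ and $T_m\to Y$, so that $\beta=\beta_1$. Let $S_m$ consist of $T_m$, $Y$, and their $l$ common latent parents. The columns indexed by $S_m$ span the plane $\Pi_m=\operatorname{span}(\mathbf e_{T_m},\mathbf e_Y)$.

In the basis $(\mathbf b_{T_m},\mathbf b_Y)$ of $\Pi_m$, the coordinates of a latent column are the weights of its two edges. Hence, for almost every $\mathbf A$, the conclusion of Lemma A.4 holds in both planes and $a_2\ne0$. Fix such an $\mathbf A$.

Move $(\beta_1,\beta_2)$ in the direction $(a_2,-a_1)$, keeping the other weights fixed. The column

$$\mathbf b_I=(1,\ a_1,\ a_2,\ a_1\beta_1+a_2\beta_2)^\top$$

does not change. The derivative of $\mathbf B$ is thus $\mathbf M_1+\mathbf M_2$, where $\mathbf M_m$ has columns in $\Pi_m$ for $v\in S_m$ and zero columns elsewhere. Lemma B.1 gives

$$DG(\mathbf B)[\mathbf M_1]+DG(\mathbf B)[\mathbf M_2]=-a_2\ne0.$$

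By Lemma B.3, $g$ is not identically zero on at least one of the two planes. Lemma B.4 then gives $2(q-1)\ge\lfloor l^2/4\rfloor$. ∎

*Proof of Theorem 3.2.* Define $c_n$ by $c_nl^{n/(n-1)}=2^{-n}R_n(l)$. If $l<(2n)^n$, this expression is less than one and there is nothing to prove.

Otherwise, take $\Pi=\mathbb R^n$, with the observed columns as a basis. In this basis, the coordinates of the latent columns are the $nl$ free weights of the latent edges. Moreover, $\beta$ is a nonconstant polynomial. For almost every $\mathbf A$, the conclusion of Lemma A.4 therefore holds and $D\beta(\mathbf A)\ne0$. Lemmas B.1 and B.3, with $S=\mathcal V$, show that $g\not\equiv0$. Lemma B.4 completes the proof. ∎

### B.3 Proofs of Section 3.2

Both estimators below are polynomial in $(\mathbf x,\theta)$, so $\Psi$ is smooth. In each case we exhibit a root that depends continuously on the model and has $\theta_1=\beta$, which gives (C2). We then check that the Jacobian is invertible when a certain nonzero polynomial in the noise cumulants $\kappa_r(N_v)$ does not vanish. By Lemma 2.1, some smooth noise satisfies this condition.

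*Proof of Theorem 3.4.* The polynomial $[\mathbf B]_{j,v}$ is nonzero exactly when $v\in\mathrm{an}(j)\cup\{j\}$. Let $z_1,\dots,z_d$, with $d\le s$, be the distinct rational functions of $\mathbf A$ among the ratios $[\mathbf B]_{i,v}/[\mathbf B]_{j,v}$ for these $v$. Number them so that $z_1=\beta$, the ratio for $v=j$. In a neighborhood of almost every $\mathbf A$, all denominators are nonzero and the values $z_u$ are distinct.

For $a<r$, the joint cumulant of $r-a$ copies of $X_j$ and $a$ copies of $X_i$ is

$$c_{r,a}=\sum_{u=1}^d\lambda_{u,r}z_u^a,\qquad\lambda_{u,r}=\sum_{v\text{ with ratio }z_u}\kappa_r(N_v)\,[\mathbf B]_{j,v}^r.$$

For $\zeta\in\mathbb R^d$, write $\prod_u(Z-\zeta_u)=\sum_{m=0}^de_m(\zeta)Z^m$. For $0\le a<r-d$, define

$$H_{r,a}(\zeta)=\sum_{m=0}^de_m(\zeta)\,c_{r,a+m}=\sum_u\lambda_{u,r}z_u^a\prod_{u'}(z_u-\zeta_{u'}).$$

Then

$$H_{r,a}(z)=0,\qquad\partial_{\zeta_u}H_{r,a}(z)=-\lambda_{u,r}\,z_u^a\prod_{u'\ne u}(z_u-z_{u'}).$$

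Let $t=\lceil\sqrt{2d}\,\rceil$. Split $[d]$ into $t$ possibly empty groups, where group $m$ has size $d_m\le m$. Keep the $d$ equations $H_{d+m,a}=0$ with $m\in[t]$ and $0\le a<d_m$.

If $\lambda_{u,d+m}$ is the indicator that $u$ lies in group $m$, the Jacobian of these equations is block diagonal. Its blocks are Vandermonde matrices with rescaled columns, and so are invertible. The Jacobian determinant is thus a nonzero polynomial in $\lambda$. The linear map from noise cumulants to $\lambda$ is onto, so the determinant is also a nonzero polynomial in the noise cumulants.

Put $k=\lfloor(d+t)/2\rfloor$. Let $\theta=(\zeta,\mu)$, where $\mu$ has one entry for each moment of $(X_j,X_i)$ of order $1,\dots,k$. The estimator has two groups of components.

- For each entry of $\mu$, take the corresponding monomial in $(x_j,x_i)$ minus that entry.
- Expand each retained $H_{r,a}$ by the moment–cumulant formula. Since $r\le2k+1$, each term contains at most one moment of order greater than $k$. Replace that moment by the corresponding monomial, and all other moments by entries of $\mu$.

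At the true $\mu$, the second group has expectations $H_{r,a}(\zeta)$. Hence the true $(z,\mu)$ is a root. The first group does not involve $\zeta$, so the full Jacobian is block triangular and is invertible for generic cumulants. The dimension is

$$d+\binom{k+2}2-1\le s^2/8+O(s^{3/2}).\qquad∎$$

*Proof of Theorem 3.5.* Let $D\ge1$ be the least integer with $\binom{D+n-1}{n-1}\ge p=n+l$. Then $D=O_n(l^{1/(n-1)})$.

The observed columns form a basis, so evaluations at them are linearly independent on forms of degree $D$. Each further generic point raises the rank by one until the rank is full. For almost every $\mathbf A$, the evaluations at all $p$ columns are therefore independent.

Put $r=2D+1$, and suppose $\kappa_r(N_v)\ne0$ for all $v$. The cumulant tensor of $\mathbf X$ of order $r$ is $\sum_v\mathbf c_v^{\otimes r}$, where $\mathbf c_v=\kappa_r(N_v)^{1/r}\mathbf b_v$.

We claim that the map $(\mathbf c_v)_v\mapsto\sum_v\mathbf c_v^{\otimes r}$ has injective derivative at this point. An element $(\boldsymbol\delta_v)_v$ of the kernel satisfies $\sum_v\nabla h(\mathbf c_v)\cdot\boldsymbol\delta_v=0$ for every form $h$ of degree $r$. Fix $v$, and choose a form $L$ of degree $D$ with $L(\mathbf c_u)=\mathbf 1\{u=v\}$. Taking $h=L^2\ell$ with $\ell$ linear gives

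$$2\ell(\mathbf c_v)\,\nabla L(\mathbf c_v)\cdot\boldsymbol\delta_v+\ell(\boldsymbol\delta_v)=0.$$

The choices with $\ell(\mathbf c_v)=0$ show that $\boldsymbol\delta_v=\tau\mathbf c_v$. Euler's identity then gives $(2D+1)\tau=0$, which proves the claim.

We can therefore select $np$ tensor entries with invertible Jacobian. By homogeneity, its determinant is a nonzero polynomial in $\mathbf A$ times powers of the $\kappa_r(N_v)^{1/r}$. One selection thus works for almost every $\mathbf A$.

Let $\theta$ consist of $\theta_1$, the vectors $\mathbf c_v$, and the moments $\mu$ of $\mathbf X$ of orders $1,\dots,r$. We use three groups of equations:

- the moment equations for $\mu$;
- the selected entries of $\sum_v\mathbf c_v^{\otimes r}=\mathbf K_r(\mu)$, where $\mathbf K_r$ expresses cumulants through moments;
- the equation $[\mathbf c_j]_i=\theta_1[\mathbf c_j]_j$.

The true values form a root. The Jacobian is block triangular and invertible, since $[\mathbf c_j]_j=\kappa_r(N_j)^{1/r}\ne0$. The dimension is $np+\binom{r+n}n=O_n(l^{n/(n-1)})$. ∎

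**Remark B.5 (Contrasts).** In either construction, let $\mu$ contain all moments up to the highest order used, and let $\mathbf m(\mathbf x)$ list the corresponding monomials. The remaining equations take the form $H(\mu,\vartheta)=0$, where $\vartheta$ collects the other parameters. Consider the contrast

$$\|\mathbf m(\mathbf x)-\mu\|^2+\|H(\mu,\vartheta)\|^2.$$

Its expectation has a global minimum at the true parameters. The Hessian there is $2\mathbf J^\top\mathbf J$, where $\mathbf J$ is the invertible Jacobian of the stacked equations. Its gradient is therefore a locally consistent estimator. The dimension is at most $s^2/2+O(s^{3/2})$ in Theorem 3.4 and is unchanged in Theorem 3.5.
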